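\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\hull}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dr}{dr}

\title{Approximation schemes for 4-block and 2-stage stochastic integer programs with few block types and arbitrary coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
4-block $n$-fold integer programs (IPs) generalize both $n$-fold and 2-stage stochastic IPs. They were recently shown to be fixed-parameter tractable (FPT) when the parameters include the size of the coefficients. Without that parameter they are NP-hard, even if all bricks use the same blocks of constant dimension. Brinkop, Chen, Chen, Jansen and Zhang asked whether such programs become tractable when the constraints may be violated slightly.

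We answer this question for programs with few distinct blocks, which include the classical uniform ones. Consider a 4-block IP with a linear objective, finite variable bounds, blocks of dimension $k$, and $K$ block types whose entries are arbitrary rationals. In time $f(k,K,\varepsilon)\cdot\poly(|I|)$ we either prove infeasibility or find an integer point whose cost is at most the optimum. This point satisfies the bounds and the linking constraints exactly, and it violates each local constraint by at most $\varepsilon$ times the largest absolute entry of the diagonal block. For 2-stage stochastic IPs the running time is $(1/\varepsilon)^{f(k,K)}\cdot\poly(|I|)$. Both results rest on an approximate linear description of parametric integer hulls, whose number of variables and constraints does not depend on the coefficients.
\end{abstract}

\section{Introduction}

An integer program (IP) minimizes a linear function over the integer points of a polyhedron. The problem is NP-hard, but it can be solved in polynomial time for a fixed number of variables~\cite{Len83}, and in pseudo-polynomial time for a fixed number of equations in standard form~\cite{Pap81}. A third source of tractability is block structure. A \emph{4-block $n$-fold IP} has the form
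\begin{equation}\label{eq:ip}
\begin{aligned}
\min\quad & wx=\textstyle\sum_{i=0}^n w^ix^i\\
& Cx^0+\textstyle\sum_{i=1}^n D^ix^i=b^0,\\
& B^ix^0+A^ix^i=b^i, && 1\le i\le n,\\
& \ell^i\le x^i\le u^i,\quad x^i\in\Z^k, && 0\le i\le n.
\end{aligned}
\end{equation}
The data are rational, the bounds $\ell^i,u^i$ are finite and integral, and all blocks are padded to size $k\times k$. We call $x^0$ the \emph{global variables} and $x^1,\dots,x^n$ the \emph{bricks}. The first group of equations consists of the \emph{linking constraints} and the second of the \emph{local constraints}. Dropping the global variables gives an \emph{$n$-fold IP}, and setting all $D^i=0$ gives a \emph{2-stage stochastic IP}. Let $K$ be the number of distinct triples $(A^i,B^i,D^i)$, which we call \emph{block types}. The three classes were originally defined in the \emph{uniform} case $K=1$~\cite{DHOW08,HS03,HKW14}. Even then, each brick has its own right-hand side, bounds and costs.

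Hemmecke, K\"oppe and Weismantel~\cite{HKW14} solved uniform 4-block IPs in polynomial time for fixed blocks. Whether the problem is fixed-parameter tractable (FPT) in $k$ and the largest coefficient $\Delta$ remained open until 2026. It was settled affirmatively by Jansen, Ohnesorge and Wambsganz~\cite{JOW26}, and independently by Kouteck\'y, Lassota and Ligthart~\cite{KLL26}. These algorithms tolerate large entries in some of the blocks, but the diagonal blocks $A^i$ must have small integer entries. Exact algorithms cannot dispense with such a condition. Chen, Chen and Zhang~\cite{CCZ22} proved that uniform $n$-fold IPs are already NP-hard for the diagonal block $(1,1,\Delta)$, with $\Delta$ part of the input.

Brinkop, Chen, Chen, Jansen and Zhang~\cite{BCCJZ25} proposed to bypass this barrier by \emph{resource augmentation}. The algorithm may violate the constraints slightly, and in return its cost must be at most $\OPT$, the optimum of the unrelaxed program. For $m$ constraints they achieve violation $\varepsilon\Delta$ in time $f(m,\varepsilon)\cdot\poly(|I|)$. For $n$-fold IPs they achieve a multiplicative violation if the blocks and variables are nonnegative, and an additive violation if the bricks take small values. They close with two questions. Are there similar schemes for 2-stage stochastic and 4-block IPs? Is there an additive scheme for $n$-fold IPs?

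\subsection{Our contribution}

We answer both questions affirmatively when the number of block types is a parameter. Throughout, $1/\varepsilon\ge2$ is an integer, $f$ stands for a computable function, and $\OPT=+\infty$ if the program is infeasible.

\begin{theorem}\label{thm:main}
Consider IP~\eqref{eq:ip} with $K$ block types. There is a deterministic algorithm of running time $f(k,K,\varepsilon)\cdot\poly(|I|)$ that either correctly reports infeasibility or returns an integer vector $\tilde x$ such that
\begin{enumerate}
\item $w\tilde x\le\OPT$;
\item $\tilde x$ satisfies the variable bounds and the linking constraints exactly;
\item $\|B^i\tilde x^0+A^i\tilde x^i-b^i\|_\infty\le\varepsilon\|A^i\|_\infty$ for all $1\le i\le n$.
\end{enumerate}
\end{theorem}

The entries may have any sign and size, and the error does not depend on $B^i$, $C$ or $D^i$. The parameter $K$ can be replaced by the number of distinct entries of the constraint matrix. The proof also applies when some of the constraints are inequalities. By~\cite{CCZ22}, the violation in the third item cannot be removed even for $K=1$, unless P${}={}$NP.

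Suppose that the data are integral and that all matrix entries have absolute value at most $\Delta$. Then $K\le(2\Delta+1)^{3k^2}$, and the choice $\varepsilon=1/(\Delta+1)$ yields an exact optimum. Thus Theorem~\ref{thm:main} contains the fixed-parameter tractability of IP~\eqref{eq:ip} in $k$ and $\Delta$ as a special case. Our proof does not use that result.

When the bricks are coupled only through the global variables, the dependence on the accuracy becomes polynomial.

\begin{theorem}\label{thm:two}
For 2-stage stochastic IPs with $K$ block types, the guarantees of Theorem~\ref{thm:main} can be achieved in time $(1/\varepsilon)^{f(k,K)}\cdot\poly(|I|)$.
\end{theorem}

The case $K=1$ is the common model of stochastic programming in which the technology and recourse matrices are deterministic, while right-hand sides and costs depend on the scenario.

Both algorithms use a structural result on the integer hulls
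\[
\hull(h)=\conv\{y\in\Z^t: Wy\le h\}.
\]
We call a rational matrix $W$ \emph{normalized} if $\|W\|_\infty\le1$ and $Wy\le0$ holds only for $y=0$. The first condition is a matter of scaling, and the second says that the polyhedra are bounded. A scalar added to a vector is added to each entry.

\begin{theorem}\label{thm:hull}
Let $W\in\Q^{s\times t}$ be normalized, let $T\in\Q^{s\times p}$ be arbitrary, and let $X\subset\R^p$ be a bounded box with integral corners. There are a matrix $\Theta\in\Q^{q\times p}$ with $q\le f(s,t,p)$ and a subdivision of $[0,1]^q$ into cubes with the following property. For each cube $Q$ and each $h\in\Q^s$ there is a finite set $S(Q,h)\subset\Q^{p+q+t}$ such that
\[
\hull(h-Tx)\ \subseteq\ \{y:(x,z,y)\in\conv S(Q,h)\}\ \subseteq\ \hull(h-Tx+\varepsilon)
\]
for all $x\in X\cap\Z^p$ and $z\in\Z^q$ with $\Theta x-z\in Q$. The number of cubes and the cardinality of $S(Q,h)$ are at most $(1/\varepsilon)^{f(s,t,p)}$. All these objects can be computed in time $(1/\varepsilon)^{f(s,t,p)}$ times a polynomial in the input length.
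\end{theorem}

Every integer $x\in X$ is covered by some cube, since we can take $z=\lfloor\Theta x\rfloor$. The second inclusion says that a point of the relaxation is \emph{exactly} an average of nearly feasible integer points. Closeness to such an average would not suffice, because the differences would add up over $n$ bricks in the cost and in the linking constraints.

\subsection{Technical overview}

For an integer matrix, the hull $\hull(h-Tx)$ depends linearly on $x$ once $x$ is confined to a residue class modulo a suitable period~\cite{ER26}. The period grows with the coefficients, so we cannot enumerate the residue classes. We replace them by \emph{Bohr sets}, on which a few linear forms $\Theta x$ are nearly constant modulo~$1$. The number of forms depends only on the dimensions. The nearby integers $z\approx\Theta x$ become additional variables.

The main step (Proposition~\ref{prop:convex}) starts from a probability distribution on solutions whose parameters $x$ lie in one Bohr set. It moves all these parameters to their mean, while it keeps the mean of $y$ fixed. This is done by exchanges between pairs of solutions. Every exchange adds to the violation, so only a bounded number of rounds is affordable, however widely the distribution is spread. We treat one coordinate of $x$ at a time. The corresponding vectors $z$ lie in a thin tube around a line. We show that the lattice points in one half of the tube have few generators, and that some nonzero integer functional is small on all generators. One round of exchanges makes this functional vanish. Each round therefore lowers the rank of a lattice, and this bounds the number of rounds.

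For Theorem~\ref{thm:main} we must also fix the sum of the bricks. We apply Proposition~\ref{prop:convex} a second time, with the sum of $m$ fractional bricks as the parameter. To keep this sum in a Bohr set, we label each brick by its approximate position modulo~$1$ and require the label counts to be integral. This appears to be circular. More fractional bricks require finer labels, and finer labels allow more fractional bricks. Lemma~\ref{lem:templates} breaks the circle. It yields a solution that uses a bounded number of labels within each class of similar bricks, and the bound is independent of how fine the labels are.

\subsubsection{Comparison with the closest prior work}

Guessing the residues of the global variables goes back to Cslovjecsek et al.~\cite{CKLPP25}. Eisenbrand and Rothvoss~\cite{ER26} combined this idea with a linear description of the integer hull. Theorem~\ref{thm:hull} is an approximate counterpart of that description without the dependence on $\Delta$, and we derive Theorem~\ref{thm:two} from it in the way they derive their 2-stage algorithm. They also gave an algorithm for 4-block IPs that violates the linking constraints, with a running time that depends on the diagonal coefficients.

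Ligthart~\cite{Lig26} proved periodic convexity of value functions by exchanges between pairs of solutions, an idea that we also use. The exact 4-block algorithms~\cite{JOW26,KLL26} build on his work. They evaluate the value function exactly, which is NP-hard in our setting. They also pass from midpoint convexity to convexity by an extremal argument that does not allow for errors. For small integer coefficients the results of~\cite{KLL26} are faster and more general than ours. For instance, they cover separable convex objectives and arbitrary blocks $B^i$.

From~\cite{BCCJZ25} we take the idea of imposing integrality only on counts within classes of similar bricks. Claim~\ref{claim:few} is a variant of their bound on the number of fractional variables. Their $n$-fold results allow arbitrarily many block types, so they are incomparable with the $n$-fold case of Theorem~\ref{thm:main}. Lemma~\ref{lem:list} is in the tradition of Kannan~\cite{Kan92} and of Eisenbrand and Shmonin~\cite{ES08}, who used flatness to describe candidate solutions of parametric IPs by rounded affine maps.

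\subsection{Related work}

FPT algorithms with $\Delta$ as a parameter were known for $n$-fold IPs~\cite{HOR13,CEHRW21} and for 2-stage stochastic IPs~\cite{HS03,Kle22} long before the 4-block case was settled. Lassota and Ligthart~\cite{LL26} used affine decompositions of right-hand sides to speed up 4-block IPs with fixed parameters. Additive approximation schemes for load balancing were developed by Buchem et al.~\cite{BRVW21}. Jansen, Ohnesorge and Schumacher~\cite{JOS26} recently obtained FPT running times for such schemes on identical machines.

\subsection{Preliminaries}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|=\|\cdot\|_\infty$ of a vector or matrix is its largest absolute entry. Rounding is applied entrywise. All random vectors have finite support, and a condition on a random vector is meant to hold for every outcome. Randomness is used only in the analysis.

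Mixed integer programs (MIPs) with $d$ integer variables can be solved in time $f(d)\cdot\poly(|I|)$~\cite{Len83,Kan87,FT87}. We need two more classical facts.

\begin{theorem}[Flatness theorem, see \cite{KL88}]\label{thm:flat}
For each $d$ there is a computable integer $\omega_d\ge1$ with the following property. Let $\Lambda$ be a nonzero lattice of rank at most $d$. Let $\mathcal K$ be a full-dimensional compact convex set in its span whose relative interior contains no point of $\Lambda$. Then some nonzero linear functional $\pi$ with $\pi(\Lambda)\subseteq\Z$ satisfies $\max_{\mathcal K}\pi-\min_{\mathcal K}\pi\le\omega_d$.
\end{theorem}

Let $G\in\Q^{s\times d}$ have full column rank. A \emph{circuit} of $G$ is a vector $r\ne0$ such that no vector $r'\neq0$ has $\operatorname{supp}(Gr')\subsetneq\operatorname{supp}(Gr)$. Up to scaling there are at most $2^s$ circuits, and they can be found by enumerating sets of rows. The \emph{ratio set} $\mathcal R(G)$ consists of $0$ and all quotients $r_j/r_a$, where $r$ is a circuit and $r_a\ne0$. It has at most $2^sd^2+1$ elements.

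\begin{lemma}[Conformal decomposition \cite{Roc69}]\label{lem:conf}
For any $v^-,v^+\in\R^d$, the difference $v^+-v^-$ is a sum of at most $d$ circuits $r^j$ whose images $Gr^j$ lie in a common closed orthant. Consequently, if $Gv^-\le h$ and $Gv^+\le h$, then $G(v^-+\sum_j\gamma_jr^j)\le h$ for all $\gamma_j\in[0,1]$.
\end{lemma}

\noindent\textbf{A normal form.} We work with programs of the form
\begin{equation}\label{eq:nf}
\min\Big\{w^0x+\sum_{i=1}^nw^iy^i:\ \Big(x,\sum_{i=1}^ny^i\Big)\in P,\ \ Tx+Wy^i\le h^i\ \ (i\in[n]),\ \ x\in\Z^p,\ y^i\in\Z^t\Big\}.
\end{equation}
Here $P$ is a rational polyhedron that confines $x$ to a given bounded integral box $X$. The matrix $W\in\Q^{s\times t}$ is normalized, and its rows include all unit vectors and their negatives. An \emph{$\varepsilon$-solution} satisfies~\eqref{eq:nf} with each $h^i$ replaced by $h^i+\varepsilon$.

To bring IP~\eqref{eq:ip} into this form, put $x=x^0$. Divide the local constraints of brick $i$ by $\|A^i\|$ and write them as inequalities. If $A^i=0$, move them into $P$ instead. Give every brick $K$ groups of $k$ variables, one for each block type, together with the local inequalities of all types. For the types other than its own, fix the variables to $0$ by their bounds, and choose the right-hand sides so large that the inequalities hold for all $x\in X$. Add the bounds as rows of $W$.

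Now $T$ and $W$ are the same for all bricks. Moreover, $\sum_iD^ix^i$ is a linear function of $\sum_iy^i$, so the linking constraints can be put into $P$. The dimensions $s,t,p$ are $O(kK)$. Since $\varepsilon<1$, an $\varepsilon$-solution satisfies the integral bounds exactly. Hence for Theorems~\ref{thm:main} and~\ref{thm:two} it suffices to find an $\varepsilon$-solution of~\eqref{eq:nf} of cost at most $\OPT$, or to show that~\eqref{eq:nf} is infeasible. For a 2-stage stochastic IP, the polyhedron $P$ constrains only $x$.

\section{Linearizing the integer hull -- Proof of Theorem~\ref{thm:hull}}

\subsection{Convexity on Bohr sets}

Consider a rational matrix $G=(T\ W)$ acting on pairs $(x,y)\in\R^p\times\R^t$. We call $G$ \emph{proper} if it has full column rank, $\|W\|\le1$, and for each $a\in[p]$ some row of $G$ is a nonzero multiple of the form $x_a$. In this subsection $x$ is real and $y$ is integral. Our goal is the following statement.

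\begin{proposition}\label{prop:convex}
Let $G=(T\ W)$ be proper, and let $\mathcal R\supseteq\mathcal R(G)$ be a finite set of rationals. One can compute a matrix $\Theta\in\Q^{q\times p}$ and an integer $\kappa\ge1$ with the following property. Let $0<\delta\le1/\kappa$, let $h$ be arbitrary, and let $(x,y,z)\in\R^p\times\Z^t\times\Z^q$ be a random vector with
\[
Tx+Wy\le h,\qquad \E z\in\Z^q,\qquad \|\Theta(x-\E x)-(z-\E z)\|\le\delta.
\]
Then $\E y\in\hull(h-T\,\E x+\kappa\delta)$.

The number $q$ depends only on $p$ and $|\mathcal R|$, and $\kappa$ depends only on $p$, $t$ and $|\mathcal R|$. Each row of $\Theta$ has at most one nonzero entry. The computation takes time $f(p,t,|\mathcal R|)$ times a polynomial in the input length.
\end{proposition}

Section~\ref{sec:main} will use the fact that $q$ does not depend on $t$.

We begin with the lattice points near a ray. Fix $\theta\in\R^q$ with $\theta_1=1$. The \emph{drift} of $z\in\R^q$ is $\dr(z)=z-z_1\theta$, which is linear in $z$.

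\begin{lemma}\label{lem:tube}
Let $\Lambda\subseteq\Z^q$ be a nonzero lattice, let $0<\eta<1$, and let
\[
\mathcal B=\{z\in\Lambda: z_1>0,\ \|\dr(z)\|\le\eta\}.
\]
There is a set $\mathcal G\subseteq\mathcal B$ of size at most $2^q$ such that every element of $\mathcal B$ is a nonnegative integer combination of $\mathcal G$. Moreover, there is a nonzero homomorphism $\pi\colon\Lambda\to\Z$ with $|\pi(g)|\le\omega_q$ for all $g\in\mathcal G$.
\end{lemma}

\begin{proof}
We may assume $\mathcal B\neq\emptyset$. Let $\mathcal G$ consist of the elements of $\mathcal B$ that are not a sum of two elements of $\mathcal B$. Induction on the positive integer $z_1$ shows that $\mathcal G$ generates $\mathcal B$.

Suppose that two distinct vectors $g,g'\in\mathcal G$ with $g_1\ge g'_1$ have their drifts in the same closed orthant. Then $\|\dr(g-g')\|\le\eta$. If $g_1=g_1'$, then $g-g'=\dr(g-g')$ is a nonzero integer vector of norm less than $1$, which is impossible. If $g_1>g_1'$, then $g-g'\in\mathcal B$, which contradicts $g\in\mathcal G$. Hence $|\mathcal G|\le2^q$.

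Let $g^*\in\mathcal G$ have the largest first coordinate, and put
\[
\mathcal K=\{u\in\operatorname{span}\Lambda:|u_1|\le g^*_1,\ \|\dr(u)\|\le\eta\}.
\]
This symmetric convex body contains $\mathcal G$. Suppose that $z=\frac12(g^*+u)$ lies in $\Lambda$ for some $u$ in the relative interior of $\mathcal K$. Then $|u_1|<g_1^*$, so both $z$ and $g^*-z=\frac12(g^*-u)$ lie in $\mathcal B$. This contradicts $g^*\in\mathcal G$. Thus Theorem~\ref{thm:flat} applies to $\frac12(g^*+\mathcal K)$, and it gives a functional with $|\pi|\le\omega_q$ on $\mathcal K$.
\end{proof}

The next lemma performs one round of exchanges. Fix a proper matrix $G$ and a right-hand side $h$, and assume that
\begin{equation}\label{eq:theta}
\text{every $y$-entry of every circuit $r$ of $G$ with $r_1=1$ occurs among the entries of $\theta$.}
\end{equation}
A \emph{$(\Lambda,\delta)$-state} is a random pair $(v,z)$ with $v\in\R^p\times\Z^t$ and $z\in\Lambda$ such that
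\[
\E z=0,\qquad v_1=z_1,\qquad\|\dr(z)\|\le\delta,\qquad Gv\le h+\delta.
\]
We put $L=\omega_q!$, $M=2^q(p+t)L\omega_q$ and $\kappa_0=(t+1)(4M+4)$.

\begin{lemma}\label{lem:round}
Let $\Lambda\subseteq\Z^q$ be a nonzero lattice and let $0<\delta<1/2$. There is a sublattice $\Lambda'\subset\Lambda$ of smaller rank such that for every $(M\Lambda,\delta)$-state $(v,z)$ there is a $(\Lambda',\kappa_0\delta)$-state $(v',z')$ with $\E v'=\E v$.
\end{lemma}

\begin{proof}
Take $\mathcal B$, $\mathcal G$ and $\pi$ from Lemma~\ref{lem:tube} with $\eta=2\delta$, and let $\Lambda'=\ker\pi$. Since $\E\pi(z)=0$, the distribution of $(v,z)$ is a mixture of single outcomes with $\pi(z)=0$ and of two-point distributions on which $\pi(z)$ is nonzero and has mean zero. We keep the single outcomes. Each two-point distribution is replaced as follows, without changing its mean.

Let its outcomes be $(v^+,z^+)$ and $(v^-,z^-)$, with probabilities $\lambda$ and $1-\lambda$, named so that $z_1^+\ge z_1^-$. Put $d=z^+-z^-$. Changing the sign of $\pi$ for this pair if necessary, we have
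\[
\pi(z^+)\ge M,\qquad\pi(z^-)\le-M,\qquad\lambda\,\pi(d)=-\pi(z^-).
\]
The integer vector $d$ is nonzero and $\|\dr(d)\|\le2\delta<1$, so $d_1>0$. Hence $d/M\in\mathcal B$, and $d=\sum_{g\in\mathcal G}n_gg$ for some nonnegative multiples $n_g$ of $M$.

\emph{Splitting the difference.} Apply Lemma~\ref{lem:conf} to $v^+-v^-$. As $G$ is proper, all circuits in the decomposition have a nonnegative first entry. Let $u$ be the sum of those with first entry $0$. Rescaling the others, we obtain
\[
v^+-v^-=u+d_1\sum_j\alpha_jr^j,\qquad r^j_1=1,\quad\alpha_j>0,\quad\sum_j\alpha_j=1,
\]
with at most $p+t$ indices $j$.

For each $j$ we define a linear map $S_j\colon\R^q\to\R^{p+t}$. On the $x$-coordinates, $S_j(\zeta)$ agrees with $\zeta_1r^j$. For a $y$-coordinate $c$, use~\eqref{eq:theta} to fix an index $l$ with $\theta_l=r^j_c$, and put $S_j(\zeta)_c=\zeta_l$. Then $S_j$ maps $\Z^q$ into $\R^p\times\Z^t$, and
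\begin{equation}\label{eq:S}
S_j(\zeta)-\zeta_1r^j\ \text{ vanishes on the $x$-coordinates and has norm at most }\|\dr(\zeta)\|.
\end{equation}
Put $\mu_{jg}=L\lfloor\alpha_jn_g/L\rfloor$ and define the remainders
\[
a=d-\sum_{j,g}\mu_{jg}\,g,\qquad b=v^+-v^--\sum_{j,g}\mu_{jg}\,S_j(g).
\]
Then $b\in\R^p\times\Z^t$ and $b_1=a_1$. Each number $n_g-\sum_j\mu_{jg}$ is a multiple of $L$ in $[0,(p+t)L]$. Therefore $\pi(a)$ is a multiple of $L$, and $|\pi(a)|\le M$.

\emph{The new distribution.} Let $\xi\in\{0,1\}$ be random with mean $\lambda$, and put
\[
\lambda_\xi=\frac{-\pi(z^-)-\xi\,\pi(a)}{\pi(d)-\pi(a)}.
\]
The denominator is positive and the numerator is nonnegative. The denominator exceeds the numerator by $\pi(z^+)-(1-\xi)\pi(a)\ge0$. So $\lambda_\xi\in[0,1]$, and also $\E\lambda_\xi=\lambda$. Given $\xi$, consider the polytope of vectors $\nu=(\nu_{jg})$ with
\[
L\lfloor\lambda_\xi\mu_{jg}/L\rfloor\le\nu_{jg}\le L\lceil\lambda_\xi\mu_{jg}/L\rceil,\qquad
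\sum_{j,g}\pi(g)\,\nu_{jg}=-\pi(z^-)-\xi\,\pi(a).
\]
It contains $\lambda_\xi\mu$, and all its points satisfy $0\le\nu\le\mu$. At a vertex, at most one coordinate lies strictly between its bounds, and that coordinate has a nonzero coefficient $\pi(g)$. This coefficient divides $L$, while the bounds and the right-hand side are multiples of $L$. So all vertices are integral. Choose a random vertex $\nu$ with conditional mean $\lambda_\xi\mu$, and set
\[
z'=z^-+\xi a+\sum_{j,g}\nu_{jg}\,g,\qquad v'=v^-+\xi b+\sum_{j,g}\nu_{jg}\,S_j(g).
\]
Then $z'\in\Lambda'$, $v'\in\R^p\times\Z^t$ and $v_1'=z_1'$. Since $\E\xi=\lambda$ and $\E\nu=\lambda\mu$, the mean of $(v',z')$ is $\lambda(v^+,z^+)+(1-\lambda)(v^-,z^-)$.

\emph{The error.} Put $\beta_{jg}=\nu_{jg}+\xi(\alpha_jn_g-\mu_{jg})$ and $d^j=\sum_g\beta_{jg}\,g$. Then
\[
z'=z^-+\sum_jd^j,\qquad v'=v^-+\xi\Big(v^+-v^--\sum_j\alpha_jS_j(d)\Big)+\sum_jS_j(d^j).
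\]
We have $0\le\beta_{jg}\le\alpha_jn_g$ and $g_1>0$, so $0\le d^j_1\le\alpha_jd_1$. We also have $|\beta_{jg}-\lambda_\xi\alpha_jn_g|\le2L$, so
\[
\sum_j\|\dr(d^j)\|\le\|\dr(d)\|+(p+t)\,2^q\cdot2L\cdot2\delta\le(4M+2)\delta.
\]
This gives $\|\dr(z')\|\le(4M+3)\delta\le\kappa_0\delta$. By Lemma~\ref{lem:conf}, the point $\tilde v=v^-+\xi u+\sum_jd_1^jr^j$ satisfies $G\tilde v\le h+\delta$. By~\eqref{eq:S}, the difference $v'-\tilde v$ vanishes on the $x$-coordinates and has norm at most $(4M+4)\delta$. As $\|W\|\le1$, we conclude that $Gv'\le h+\delta+t(4M+4)\delta\le h+\kappa_0\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
We use induction on $p$. For $p=0$ take $q=0$ and $\kappa=1$. For $p\ge1$ write $x=(x_1,x')$, and let $G'$ be $G$ without its first column. Then $G'$ is proper. Since a multiple of the form $x_1$ is a row of $G$, every circuit of $G'$ becomes a circuit of $G$ when a zero is prepended. Hence $\mathcal R(G')\subseteq\mathcal R$, and the induction hypothesis provides $\Theta'$, $q'$ and $\kappa'$ for $G'$.

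\emph{Construction of $\Theta$.} Introduce variables $z'\in\Z^{q'}$, which we count among the $y$-coordinates. Let $\hat G$ consist of the rows of $G$ and the rows $\pm(\Theta'x'-z')$. This matrix is proper. In the coordinates $(x,y)$ and $\Theta'x'-z'$ it is block diagonal, so each circuit vanishes on one of these two groups. Thus the circuits of $\hat G$ with first entry $1$ have the form $(r,\Theta'r')$, where $r$ is a circuit of $G$ with $r_1=1$ and $r'$ is its $x'$-part.

Each row of $\Theta'$ has at most one nonzero entry. So the $(y,z')$-entries of these circuits belong to an explicit list $\mathcal S$ of length $(q'+1)|\mathcal R|$, which consists of $\mathcal R$ and of one scaled copy of $\mathcal R$ for each row of $\Theta'$. Let $N$ be a positive integer that bounds the absolute values of the entries of $\mathcal S$ and $T$. Put
\[
q_1=(q'+1)|\mathcal R|+1,\qquad\theta=(1,\mathcal S/N)\in[-1,1]^{q_1}.
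\]
Let $\tilde G$ be $\hat G$ with its first column divided by $N$. Then $\tilde G$ is proper and satisfies~\eqref{eq:theta}. Let $M$ and $\kappa_0$ be the constants of Lemma~\ref{lem:round} for $\tilde G$ and $\theta$. We define
\[
\Theta x=\big(M^{-q_1}Nx_1\theta,\ \Theta'x'\big),\qquad q=q_1+q',\qquad\kappa_1=4(M\kappa_0)^{q_1},\qquad\kappa=\kappa_1+(\kappa_1+1)\kappa'.
\]
The claims on $q$, $\kappa$, the rows of $\Theta$ and the running time follow from these formulas.

\emph{Fixing $x_1$.} Let $(x,y,z)$ be as in the statement, and write $z=(z^1,z')\in\Z^{q_1}\times\Z^{q'}$. After translating $x$ and $z$ and adjusting $h$, we may assume $\E x=0$ and $\E z=0$. Put $\bar z=M^{q_1}z^1$. Then $\|\bar z-Nx_1\theta\|\le M^{q_1}\delta$, and in particular $|\bar z_1-Nx_1|\le M^{q_1}\delta$. Let $v=(\bar z_1,x',y,z')$. The entries of $\theta$ and of the first column of $\tilde G$ lie in $[-1,1]$. It follows that $(v,\bar z)$ is an $(M^{q_1}\Z^{q_1},2M^{q_1}\delta)$-state for $\tilde G$, where the rows of $G$ have right-hand side $h$ and the new rows have right-hand side $\delta$.

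We apply Lemma~\ref{lem:round} until the lattice is zero. After $j$ rounds the lattice has rank at most $q_1-j$ and is contained in $M^{q_1-j}\Z^{q_1}$. The error is then $2M^{q_1}\kappa_0^j\delta$, which is less than $1/2$ for $j<q_1$. So every application is valid, and there are at most $q_1$ rounds. In the end the first coordinate of $v$ is identically zero. We obtain a new random vector $(x',y,z')$ with the same mean as before and with
\[
G'(x',y)\le h+\kappa_1\delta,\qquad\|\Theta'x'-z'\|\le(\kappa_1+1)\delta\le1/\kappa'.
\]
The induction hypothesis now gives $\E y\in\hull(h+\kappa_1\delta+\kappa'(\kappa_1+1)\delta)=\hull(h+\kappa\delta)$.
\end{proof}

\subsection{Short lists of nearly feasible points}

An integer hull can have many vertices, even in the plane. We show that it lies in the convex hull of a few nearly feasible integer points. In Section~\ref{sec:main} the right-hand side will be the sum of a known part $h$, which depends on the brick, and an unknown part $h^0$, which many bricks share. The lemma separates the effects of these two parts.

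\begin{lemma}\label{lem:list}
Let $W\in\Q^{s\times t}$ be normalized. There are a number $\tau=\tau(s,t,\varepsilon)\le(1/\varepsilon)^{f(s,t)}$, maps $V_1,\dots,V_\tau\colon\Q^s\to\Q^t$, and for each $h^0\in\Q^s$ a set $O(h^0)\subset\Q^t$ of size at most $\tau$, with the following property. For all $h,h^0\in\Q^s$ we have $\hull(h+h^0)\subseteq\conv U$, where
\[
U=\{y\in\Z^t:\ Wy\le h+h^0+\varepsilon,\ \ y\in V_l(h)+O(h^0)\text{ for some }l\in[\tau]\}.
\]
The vectors $V_l(h)$ and the set $O(h^0)$ can be computed in time $(1/\varepsilon)^{f(s,t)}$ times a polynomial in the input length.
\end{lemma}

\begin{proof}
Let $y^0$ be an integer point with $Wy^0\le h+h^0$, and let $c$ be a cost vector. Since $U$ is finite, it suffices by the separation theorem to find a point of $U$ of cost at most $cy^0$. For $j=1,\dots,t$ we construct linearly independent integer row vectors $\pi_j$, integers $\zeta_j$, and integer points $y^j$ with $cy^j\le cy^{j-1}$ in the polytopes
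\[
P_j=\{y: Wy\le h+h^0+j\varepsilon/t,\ \ \pi_iy=\zeta_i\text{ for }i\le j\}.
\]

Suppose that $y^{j-1}$ has been constructed. Let $v$ be a vertex of $P_{j-1}$ of minimum cost, and let $F$ be the common kernel of $\pi_1,\dots,\pi_{j-1}$. Choose a Euclidean ball $\mathcal D$ in $F$ of radius $\eta=\varepsilon/(2t^2)$ that contains $0$ and on which $c$ is nonpositive. For $\sigma\in[0,1]$ put
\[
\mathcal K_\sigma=\conv\{v,\ v+\sigma(y^{j-1}-v)\}+\mathcal D.
\]
As $y^{j-1}\in\mathcal K_1$, there is a smallest $\sigma$ for which $\mathcal K_\sigma$ contains an integer point. Let $y^j$ be such a point. Then $cy^j\le cy^{j-1}$, $y^j\in y^{j-1}+F$, and $Wy^j\le h+h^0+j\varepsilon/t$.

We claim that some integer vector $\pi_j$, not vanishing on $F$, varies by at most $\omega_t$ on $\mathcal K_\sigma$. If $\sigma=0$, any unit vector that does not vanish on $F$ will do. If $\sigma>0$, every point in the relative interior of $\mathcal K_\sigma$ lies in some $\mathcal K_{\sigma'}$ with $\sigma'<\sigma$, and is therefore not integral. We then apply Theorem~\ref{thm:flat} to $\mathcal K_\sigma-y^{j-1}$ and the lattice $F\cap\Z^t$. This lattice is a direct summand of $\Z^t$, so the resulting functional extends to an integer vector $\pi_j$. This proves the claim.

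Since $\mathcal K_\sigma$ contains a translate of $\mathcal D$, the orthogonal projection of $\pi_j$ onto $F$ has length at most $\omega_t/(2\eta)$. Subtracting an integer combination of $\pi_1,\dots,\pi_{j-1}$ does not change $\pi_j$ on $F$. In this way we can ensure $\|\pi_j\|_2\le\omega_t/(2\eta)+\sum_{i<j}\|\pi_i\|_2$, and hence $\|\pi_j\|_2\le2^t\omega_t/\eta$ for all $j$. We put $\zeta_j=\pi_jy^j$, which completes step $j$.

The vertex $v$ is determined by the $j-1$ equations of $P_{j-1}$ and a set $J_j$ of $t-j+1$ tight rows of $W$. So $\pi_jv$ is a linear function $\psi_j$ of the right-hand sides of $P_{j-1}$, and $\psi_j$ depends only on $W$, $J_j$ and $\pi_1,\dots,\pi_j$. Both $v$ and $y^j$ lie in $\mathcal K_\sigma$, so
\begin{equation}\label{eq:zeta}
\big|\zeta_j-\psi_j\big(h+h^0+(j-1)\varepsilon/t,\ \zeta_1,\dots,\zeta_{j-1}\big)\big|\le\omega_t.
\end{equation}

Call a sequence $(\pi_j,J_j)_{j\in[t]}$ a \emph{pattern} if it satisfies the norm bound and the linear independence conditions above. There are at most $(1/\varepsilon)^{f(s,t)}$ patterns. For each pattern, let $\Pi$ be the matrix with rows $\pi_j$, and define
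\[
\bar\zeta_j=\lfloor\psi_j(h,\bar\zeta_1,\dots,\bar\zeta_{j-1})\rfloor\quad(j\in[t]),\qquad V(h)=\Pi^{-1}\bar\zeta.
\]
These are the maps $V_l$. For the pattern constructed above, \eqref{eq:zeta} and linearity show that the integer vector $e=\zeta-\bar\zeta$ satisfies
\[
\big|e_j-\psi_j\big(h^0+(j-1)\varepsilon/t,\ e_1,\dots,e_{j-1}\big)\big|\le\omega_t+1\qquad(j\in[t]).
\]
These conditions do not involve $h$, and they have at most $(2\omega_t+3)^t$ integer solutions. Let $O(h^0)$ consist of the vectors $\Pi^{-1}e$ over all patterns and all these solutions. Then $y^t=\Pi^{-1}\zeta=V(h)+\Pi^{-1}e$ lies in $U$. Repeating maps if necessary gives a common bound $\tau$ that depends only on $s,t,\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hull}}

Add the inequalities that define $X$ to the system $Tx+Wy\le h$. The resulting matrix is proper, and the size of its ratio set is bounded in terms of $s,t,p$. Let $\Theta$ and $\kappa$ be given by Proposition~\ref{prop:convex}. Put $\delta=\varepsilon/(3\kappa+1)$ and divide $[0,1]^q$ into cubes of side length $\delta$.

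Let $N\ge\max\{1,\|T\|,\|\Theta\|\}$ be an integer. For a cube $Q$, regard
\[
Tx+Wy\le h,\qquad x\in X,\qquad\Theta x-z\in Q
\]
as a system in the integer variables $(Nx,z,y)$. Its matrix is normalized. Apply Lemma~\ref{lem:list} with $h^0=0$ and accuracy $\delta$. Let $S(Q,h)$ be the resulting set $U$, written in the coordinates $(x,z,y)$. The first inclusion of the theorem follows at once, as do the bounds on size and running time.

For the second inclusion, let $(x,z,y)\in\conv S(Q,h)$ with $z$ integral. This point is the mean of a random point $(x',z',y')$ of $S(Q,h)$. The random point violates the system by at most $\delta$, so $\Theta x'-z'$ lies in a fixed cube of side length $3\delta$. Proposition~\ref{prop:convex}, applied with $3\delta$ in place of $\delta$, gives
\[
y\in\hull(h+\delta-Tx+3\kappa\delta)=\hull(h-Tx+\varepsilon).
\]
This proves Theorem~\ref{thm:hull}.\qed

\section{2-stage stochastic IPs -- Proof of Theorem~\ref{thm:two}}

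Consider~\eqref{eq:nf} in the case where $P$ constrains only $x$.

\paragraph*{Step 1: Solve one mixed IP per cube.}
Apply Theorem~\ref{thm:hull} to $T$, $W$ and $X$. For each cube $Q$ solve
\[
\min\Big\{w^0x+\sum_iw^iy^i:\ x\in P\cap\Z^p,\ z\in\Z^q,\ \Theta x-z\in Q,\ \ (x,z,y^i)\in\conv S(Q,h^i)\ \ (i\in[n])\Big\},
\]
where the convex hulls are expressed by continuous multipliers. By the first inclusion of Theorem~\ref{thm:hull}, every solution of~\eqref{eq:nf} is feasible for some cube, with $z=\lfloor\Theta x\rfloor$. If all these MIPs are infeasible, we report infeasibility. Otherwise, let $(x,z,y^1,\dots,y^n)$ be the best solution found. Its cost is at most $\OPT$.

\paragraph*{Step 2: Make the bricks integral.}
Keep $x$, and for each $i$ compute an integer point $\tilde y^i$ of minimum cost subject to $Tx+W\tilde y^i\le h^i+\varepsilon$. By the second inclusion of Theorem~\ref{thm:hull}, $y^i$ is a convex combination of such integer points. Hence $\tilde y^i$ exists and $w^i\tilde y^i\le w^iy^i$. We have found an $\varepsilon$-solution of cost at most $\OPT$.

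\paragraph*{Running time.}
Step~1 solves $(1/\varepsilon)^{f(s,t,p)}$ MIPs, each of size $(1/\varepsilon)^{f(s,t,p)}\cdot\poly(|I|)$. They have $p+q$ integer variables, and $q$ does not depend on $\varepsilon$. Step~2 solves $n$ IPs with $t$ variables. The total time is $(1/\varepsilon)^{f(k,K)}\cdot\poly(|I|)$.\qed

\section{4-block IPs -- Proof of Theorem~\ref{thm:main}}\label{sec:main}

We now consider~\eqref{eq:nf} with an arbitrary polyhedron $P$. The bricks can no longer be rounded separately, because their sum must be preserved.

\subsection{Rounding a few bricks with a prescribed sum}

We will need to control $\Theta y$ modulo $1$ for a matrix $\Theta\in\Q^{q\times t}$ whose entries may be large. The following device does this with coefficients in $[-1,1]$. Fix an integer $N\ge\max\{1,\|\Theta\|\}$. A \emph{lift} of $y\in\Z^t$ is an integer vector $\hat y=(y,y',z)\in\Z^t\times\Z^t\times\Z^q$. Its \emph{phase} is
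\[
\Phi\hat y=\big(y'/N-y,\ \Theta y'/N-z\big)\in\Q^{t+q}.
\]
We have $\|\Phi\|\le1$, and the lift $(y,Ny,z)$ has phase $(0,\Theta y-z)$. We write $\hat t=2t+q$ for the dimension of a lift. The cost of a lift of $y$ is the cost of $y$.

\begin{lemma}\label{lem:sum}
Let $W$ be as in~\eqref{eq:nf}. There is a number $q=q(s,t)$ such that for every $m\ge1$ one can compute a matrix $\Theta_m\in\Q^{q\times t}$ and an integer $\kappa_m=\kappa_m(s,t)$ with the following property, where lifts and phases refer to $\Theta_m$.

Let $0<\delta<1/\kappa_m$. Let $\hat y^i$, $i\in J$, be at most $m$ jointly distributed random lifts with $Wy^i\le h^i$, for arbitrary vectors $h^i$. Suppose that their sum $\hat Y$ has an integral mean and that $\|\Phi(\hat Y-\E\hat Y)\|\le\delta$. Then for all cost vectors $w^i$ there are $\tilde y^i\in\Z^t$ with
\[
\sum_{i\in J}\tilde y^i=\E\sum_{i\in J}y^i,\qquad\sum_{i\in J}w^i\tilde y^i\le\E\sum_{i\in J}w^iy^i,\qquad W\tilde y^i\le h^i+\kappa_m\delta.
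\]
\end{lemma}

\begin{proof}
We may assume $J=[m]$ by adding bricks with $\hat y^i=0$ and $h^i=0$. These bricks end with $\tilde y^i=0$, because $W$ contains the signed unit vectors and $\kappa_m\delta<1$.

Let $G_m$ act on $x\in\R^t$ and $y^1,\dots,y^m$. Its rows are the forms $x_a$, the rows of each $Wy^i$, and the rows of $\pm(x-\sum_iy^i)$. This matrix is proper. We claim that $\mathcal R(G_m)\subseteq\mathcal R(G_{t+1})$ for every $m$.

Let $(r^0,r^1,\dots,r^m)$ be a circuit, and suppose that at least $t+2$ of the vectors $r^1,\dots,r^m$ are nonzero. Take a nontrivial relation $\sum_i\gamma_ir^i=0$ among $t+1$ of them, and set the other $\gamma_i$ to zero. The vector $(0,\gamma_1r^1,\dots,\gamma_mr^m)$ is nonzero, and its image has strictly smaller support than that of the circuit. This is a contradiction, so a circuit involves at most $t+1$ bricks. Adding or deleting bricks on which a circuit vanishes again gives a circuit, since $Wy=0$ implies $y=0$. This proves the claim.

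Pad $\mathcal R(G_{t+1})$ to a set $\mathcal R$ whose size depends only on $s$ and $t$. Apply Proposition~\ref{prop:convex} to $G_m$ and $\mathcal R$. It gives a matrix $\Theta_m$, whose number of rows $q$ does not depend on $m$, and a constant $\kappa$. Put $\kappa_m=\kappa+1$.

Write $\hat Y=(Y,Y',Z)$ and put $x=Y'/N$. The assumption on the phase says that
\[
\|(x-Y)-\E(x-Y)\|\le\delta,\qquad\|\Theta_m(x-\E x)-(Z-\E Z)\|\le\delta.
\]
The first inequality supplies right-hand sides for the rows $\pm(x-\sum_iy^i)$. For the rows $x_a$ we take any valid bounds. By the second inequality, Proposition~\ref{prop:convex} applies. It shows that $(\E y^i)_i$ is a convex combination of integer tuples $(\tilde y^i)_i$ with
\[
W\tilde y^i\le h^i+\kappa\delta,\qquad\Big\|\sum_i\tilde y^i-\E Y\Big\|\le(\kappa+1)\delta<1.
\]
As $\E Y$ is integral, each of these tuples has sum $\E Y$. The cheapest one has all the required properties.
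\end{proof}

From now on $q$ and $\hat t=2t+q$ have the values given by Lemma~\ref{lem:sum}. For $\delta>0$ let $\Gamma_\delta=(\delta\Z\cap[-1,1])^{t+q}$.

\subsection{A solution with few offsets}

\begin{lemma}\label{lem:templates}
There is a number $\tau=\tau(s,t,\varepsilon)$ with the following property. Given~\eqref{eq:nf}, one can compute vectors $v^i_1,\dots,v^i_\tau\in\Q^t$ for all $i\in[n]$ in time $f(s,t,\varepsilon)\cdot\poly(|I|)$. If~\eqref{eq:nf} is feasible, then there are a set $O\subset\Q^t$ with $|O|\le\tau$ and an $\varepsilon$-solution $(x,y^1,\dots,y^n)$ of cost at most $\OPT$ such that
\[
y^i\in\{v^i_1,\dots,v^i_\tau\}+O\qquad\text{for all }i\in[n].
\]
\end{lemma}

\begin{proof}
Let $m=\hat t$, take lifts with respect to $\Theta_m$, and put $\delta=\varepsilon/(1+4m\kappa_m)$. The matrix that maps $\hat y$ to $(Wy,\Phi\hat y,-\Phi\hat y)$ is normalized. Apply Lemma~\ref{lem:list} to it with accuracy $\delta$, and let $v^i_l$ be the $y$-part of $V_l(h^i,0,0)$.

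Let $(x,y_*^1,\dots,y_*^n)$ be an optimal solution. The lift $\hat y_*^i=(y_*^i,Ny_*^i,\lfloor\Theta_my_*^i\rfloor)$ has its phase within $\delta$ of some $\rho^i\in\Gamma_\delta$. For $\rho\in\Gamma_\delta$ put $h^0_\rho=(-Tx,\ \rho+\delta,\ -\rho+\delta)$. Let $O'$ consist of the $y$-parts of the vectors in all the sets $O(h^0_\rho)$. Its size is bounded in terms of $s,t,\varepsilon$. By Lemma~\ref{lem:list}, $\hat y_*^i$ lies in the convex hull of a finite set $U_i$ of lifts $\hat y$, each of which satisfies
\[
Tx+Wy\le h^i+\delta,\qquad\|\Phi\hat y-\rho^i\|\le2\delta,\qquad y\in v^i_l+O'\text{ for some }l.
\]

Consider the linear program that chooses a convex combination of $U_i$ for each $i$, subject to the total being $\sum_i\hat y^i_*$, at minimum cost. Its value is at most $\sum_iw^iy^i_*$. It has $n+\hat t$ equations. Hence, in an optimal basic solution, the set $J$ of bricks that use more than one lift has size at most $\hat t=m$. Each brick outside $J$ keeps its single lift.

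For $i\in J$, draw a lift from $U_i$ according to the basic solution. The sum of these lifts has an integral mean, and its phase is within $4m\delta$ of the mean phase. Lemma~\ref{lem:sum} replaces the bricks in $J$ by integer vectors $\tilde y^i$. This keeps the sum, does not increase the cost, and causes a violation of at most $\delta+4m\kappa_m\delta=\varepsilon$. Since $x$ and $\sum_iy^i$ are unchanged, we have an $\varepsilon$-solution of cost at most $\OPT$. Finally, let $O=O'\cup\{\tilde y^i-v^i_1:i\in J\}$. Repeating some of the vectors $v^i_l$ gives a common bound $\tau$.
\end{proof}

\subsection{The algorithm}

Apply Lemma~\ref{lem:templates} with accuracy $\varepsilon/2$ to obtain $\tau$ and the vectors $v^i_l$. If~\eqref{eq:nf} is feasible, we call the solution provided by the lemma the \emph{reference solution}. Only now do we choose
\[
m=\hat t\,(\tau^2+1),\qquad\Theta=\Theta_m,\qquad\delta=\frac{\varepsilon}{2(1+4m\kappa_m)},\qquad\Gamma=\Gamma_\delta.
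\]
Lifts and phases now refer to this matrix $\Theta$. Lifts still have dimension $\hat t$, and $1/\delta$ is an even integer. The elements of $\Gamma$ are called \emph{labels}.

\paragraph*{Step 1: Classify the bricks and guess their labels.}
For $v\in\Q^t$, let $\lfloor\Theta v\rceil$ be a nearest integer vector to $\Theta v$. Let $\varphi(v)\in[-\frac12,\frac12]^q$ be a nearest point of $\delta\Z^q$ to $\Theta v-\lfloor\Theta v\rceil$. Ties are broken by a fixed rule. We put two bricks into the same \emph{class} if they have the same tuple $(\varphi(v^i_1),\dots,\varphi(v^i_\tau))$. Denote the classes by $I_1,\dots,I_R$. Then $R\le(1/\delta+1)^{q\tau}$.

In the reference solution we have $y^i=v^i_l+o$ for some $l\in[\tau]$ and $o\in O$. The lift
\[
\big(y^i,\ Ny^i,\ \lfloor\Theta v^i_l\rceil+\lfloor\Theta o\rceil\big)
\]
has its phase within $\delta$ of the label $(0,\varphi(v^i_l)+\varphi(o))\in\Gamma$. Within a class, this label depends only on $l$ and $o$. Hence each class $I_c$ uses a set $\mathcal L_c\subseteq\Gamma$ of at most $\tau^2$ labels. We enumerate all choices of such sets $\mathcal L_1,\dots,\mathcal L_R$.

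\paragraph*{Step 2: Solve a mixed IP with boundedly many integer variables.}
For a brick $i\in I_c$, consider the following system in $x$, a lift $\hat y$, and a vector $\xi\in\Z^\Gamma$ that selects a label:
\begin{equation}\label{eq:ext}
\begin{gathered}
Tx+Wy\le h^i+\varepsilon/2,\qquad-\delta\le\Phi\hat y-\sum_{\rho\in\Gamma}\xi_\rho\,\rho\le\delta,\\
\xi\ge0,\qquad\sum_{\rho\in\Gamma}\xi_\rho=1,\qquad\xi_\rho\le\begin{cases}1&\text{if }\rho\in\mathcal L_c,\\0&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
We write it as $\bar Tx+\bar W(\hat y,\xi)\le\bar h^i$. The matrices $\bar T$ and $\bar W$ do not depend on $i$, and $\bar W$ is normalized. Apply Theorem~\ref{thm:hull} to $\bar T$, $\bar W$ and $X$ with accuracy $\delta/2$, and call the resulting matrix $\bar\Theta$. For each cube $Q$ solve
\[
\begin{aligned}
(\mathrm{MIP})\qquad\min\quad&w^0x+\textstyle\sum_iw^iy^i\\
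&(x,\textstyle\sum_iy^i)\in P,\qquad\bar\Theta x-\bar z\in Q,\\
&(x,\bar z,\hat y^i,\xi^i)\in\conv S(Q,\bar h^i),&&i\in[n],\\
&\textstyle\sum_i\hat y^i=\hat Y,\qquad\sum_{i\in I_c}\xi^i=n^c,&&c\in[R],\\
&x,\ \bar z,\ \hat Y,\ n^1,\dots,n^R\text{ integral}.
\end{aligned}
\]
Here $\hat y^i$ and $\xi^i$ are continuous, and $y^i$ denotes the first $t$ coordinates of $\hat y^i$.

For the right sets $\mathcal L_c$ and the right cube, the reference solution with its lifts and labels is feasible for (MIP). This follows from the first inclusion of Theorem~\ref{thm:hull}. Thus we may report infeasibility if (MIP) is infeasible for all choices. Otherwise we take the best solution over all choices. Its cost is at most $\OPT$. The remaining steps use only that this solution is feasible for its own (MIP).

\paragraph*{Step 3: Reduce to at most $m$ fractional bricks.}
Fix $x$, $\hat Y$ and the vectors $n^c$. By the second inclusion of Theorem~\ref{thm:hull}, each $(\hat y^i,\xi^i)$ is a convex combination of integer points that violate~\eqref{eq:ext} by at most $\delta/2$ for this value of $x$. Using Lemma~\ref{lem:list} with $h^0=0$ and accuracy $\delta/2$, we compute a set $U_i$ of integer points that violate~\eqref{eq:ext} by at most $\delta$ and whose convex hull contains $(\hat y^i,\xi^i)$.

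Since $\delta<1$, the constraints on $\xi$ hold exactly on $U_i$. So for $i\in I_c$, each $u\in U_i$ consists of a lift $\hat y(u)$ of a vector $y(u)$ and of a single label $\rho(u)\in\mathcal L_c$, with
\begin{equation}\label{eq:U}
Tx+Wy(u)\le h^i+\varepsilon/2+\delta,\qquad\|\Phi\hat y(u)-\rho(u)\|\le2\delta.
\end{equation}
We minimize $\sum_{i}\sum_{u\in U_i}\lambda_{iu}\,w^iy(u)$ over all $\lambda\ge0$ subject to
\begin{align}
&\textstyle\sum_{u\in U_i}\lambda_{iu}=1,&&i\in[n],\label{eq:a}\\
&\textstyle\sum_{i\in I_c}\sum_{u\in U_i:\,\rho(u)=\rho}\lambda_{iu}=n^c_\rho,&&c\in[R],\ \rho\in\mathcal L_c,\label{eq:b}\\
&\textstyle\sum_i\sum_{u\in U_i}\lambda_{iu}\,\hat y(u)=\hat Y.\label{eq:c}
\end{align}
This linear program is feasible, and its value is at most the cost $\sum_iw^iy^i$ of the bricks in (MIP). Let $\lambda$ be an optimal vertex, and let $J$ be the set of bricks that have a fractional variable.

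\begin{claim}\label{claim:few}
$|J|\le m$.
\end{claim}

\begin{proof}
Form a bipartite multigraph whose nodes are the bricks and the pairs $(c,\rho)$ with $\rho\in\mathcal L_c$. Each fractional variable $\lambda_{iu}$ with $i\in I_c$ gives an edge between $i$ and $(c,\rho(u))$. Delete the isolated nodes. The right-hand sides of~\eqref{eq:a} and~\eqref{eq:b} are integral, so every remaining node has degree at least $2$.

On the fractional variables, the matrix of~\eqref{eq:a} and~\eqref{eq:b} is the incidence matrix of this graph, up to zero rows. Its kernel has dimension
\[
\#\text{edges}-\#\text{nodes}+\#\text{components}.
\]
At a vertex, the columns of the positive variables are linearly independent. Since~\eqref{eq:c} adds only $\hat t$ rows, the kernel has dimension at most $\hat t$.

Every component contains a cycle and so contributes at least $1$ to this dimension. Hence there are at most $\hat t$ components. Each component lies within one class, so there are at most $\hat t\tau^2$ nodes of the form $(c,\rho)$. There are at least $2|J|$ edges. It follows that $2|J|-(|J|+\hat t\tau^2)\le\hat t$, which is the claim.
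\end{proof}

\paragraph*{Step 4: Round the fractional bricks.}
Each brick outside $J$ takes the value $y(u)$ for which $\lambda_{iu}=1$. The matrix of~\eqref{eq:a} and~\eqref{eq:b} is totally unimodular. Therefore $\lambda$ is the mean of a random $0/1$ solution of these two constraints, and this random solution agrees with $\lambda$ on the bricks outside $J$. It selects a random point $u^i\in U_i$ for every $i\in J$.

We check the assumptions of Lemma~\ref{lem:sum} for the lifts $\hat y(u^i)$, $i\in J$. By~\eqref{eq:c}, the mean of their sum is $\hat Y$ minus the lifts of the other bricks, so it is integral. By~\eqref{eq:b}, the vector $\sum_{i\in J}\rho(u^i)$ is the same for all outcomes. By~\eqref{eq:U}, the phase of the sum is within $2m\delta$ of this vector, and hence within $4m\delta$ of the mean phase. Also $4m\delta<1/\kappa_m$. Lemma~\ref{lem:sum} now shows that there are integer vectors $\tilde y^i$, $i\in J$, with
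\[
\sum_{i\in J}\tilde y^i=\sum_{i\in J}\sum_{u\in U_i}\lambda_{iu}\,y(u),\qquad
Tx+W\tilde y^i\le h^i+\varepsilon/2+\delta+4m\kappa_m\delta=h^i+\varepsilon,
\]
whose cost is at most that of the bricks in $J$ under $\lambda$. We find such vectors by minimizing the cost subject to these constraints, which is an IP with at most $mt$ variables.

Steps~3 and~4 change neither $x$ nor the sum of the bricks, so the constraint $(x,\sum_iy^i)\in P$ still holds. They also do not increase the cost. The result is an $\varepsilon$-solution of cost at most $\OPT$.

\paragraph*{Running time.}
The numbers $\hat t,\tau,m,1/\delta,|\Gamma|$ and $R$ are bounded, in this order, by computable functions of $s,t,\varepsilon$. Consequently, the number of choices in Step~1, the number of cubes, the sizes of the sets $S(Q,\bar h^i)$ and $U_i$, and the number of integer variables of (MIP) are bounded in terms of $s,t,p,\varepsilon$. The data of all programs are produced by a constant number of successive constructions, each of which takes FPT time. Step~3 solves one linear program, and Step~4 solves one IP of bounded dimension. The total time is $f(k,K,\varepsilon)\cdot\poly(|I|)$, which completes the proof of Theorem~\ref{thm:main}.\qed

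\section{Conclusion}

For 4-block IPs with few block types, a small additive violation of the local constraints removes the size of the coefficients from the parameters. Nothing is lost in the objective, the bounds or the linking constraints. Our proofs need the bound on $K$, since it limits the number of linear forms that must be controlled modulo~$1$.

The function $f$ in Theorem~\ref{thm:main} is very large, and we have not tried to reduce it. Can its dependence on $1/\varepsilon$ be made polynomial, as in Theorem~\ref{thm:two}? We also leave open whether the results extend to separable convex objectives and to multistage stochastic IPs with few block types.

\end{document}
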